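\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\range}{range}

\title{Recursive Sketching for Kronecker Product $\ell_1$ Regression\\ in $d^{5/4+o(1)}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

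\begin{document}
\maketitle

\begin{abstract}
\citet{dssw18} showed that $\ell_1$ regression with design matrix $A_1\otimes A_2$, where each factor has $n_1$ rows, can be solved to within $1+\eps$ in time $n_1^{3/2}\poly(d/\eps)$. Here $d$ is the number of unknowns. Later work reduced this to input sparsity time plus the cost of a dense regression problem with about $d^2/\eps^2$ entries. We reduce the additive term to $d^{5/4}/\eps^2$, up to subpolynomial factors, for two factors of equal width. For $q\ge2$ such factors we obtain $d^{1+1/(2q)}/\eps^2$. For fixed $q$ and $\eps$ this is polynomially less than the $d^{1+1/q}$ operations which the classical algorithm spends on a single Kronecker matrix-vector product. We also treat factors of unequal width and all $p$-norms with $1\le p\le2$, and we read a nearly optimal number of entries of the response. The main tool is a recursive accelerated proximal method in which all products below the top level are sketched.
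\end{abstract}

\section{INTRODUCTION}

Given a tall matrix $\cA\in\R^{n\times d}$ and a vector $b\in\R^n$, the $\ell_p$ regression problem asks for an $x$ minimizing $\|\cA x-b\|_p$. The case $p=1$, least absolute deviation regression, is a standard choice when $b$ contains outliers. We look for an $\widehat x$ whose cost is at most $1+\eps$ times the optimum.

When data on a grid are fitted with a tensor product basis, or the core of a Tucker decomposition is updated, the design matrix is $\cA=A_1\otimes\cdots\otimes A_q$ with $A_i\in\R^{n_i\times d_i}$. Both $n=\prod_i n_i$ and $d=\prod_i d_i$ are then much larger than the dimensions of any one factor, so both matter in the running time.

The dependence on $n$ is well understood. The main theorem of \citet{dssw18} gives time $n_1^{3/2}\poly(d/\eps)$ for $p=1$, $q=2$ and $n_1=n_2$. \citet{djssw19} obtained $\tO(\sum_i\nnz(A_i)+\nnz(b)+\poly(d/\eps))$ for $1\le p<2$, and \citet{mmwy22} removed the term $\nnz(b)$. For $p=1$ the last algorithm samples $\tO(d/\eps^2)$ rows, as in \citet{cd21} and \citet{ppp21}, and solves the sampled problem. Forming that problem takes time about $d^2/\eps^2$, and general solvers such as that of \citet{dls18} also factor $d\times d$ matrices.

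Less is known about the dependence on $d$. For least squares, \citet{ffg22} gave a subquadratic algorithm, with leading term $d^{1.626}/\eps$ for balanced factors. They also note that sampling each factor separately gives a better dependence on $d$ at the price of a factor $\eps^{-q}$. Both methods use the fact that $\cA^\top\cA$ is a Kronecker product. For $p<2$ the relevant Hessians are $\cA^\top W\cA$, where the diagonal matrix $W$ depends on the residual and has no product structure.

This leaves the question of how close to linear in $d$ robust Kronecker regression can be. A natural benchmark is $d\sum_i d_i$, the cost of applying a Kronecker product of $d_i\times d_i$ matrices to one vector by classical arithmetic. For two factors of equal width this is of order $d^{3/2}$.

\subsection{Our Contributions}

We solve the whole regression problem in less time than this benchmark. Let $d_{\max}=\max_i d_i$ and
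\[
\tau=\min\Big\{\frac1{\eps^2},\ \frac1{(p-1)\eps}\Big\}.
\]
For every $q$ and every $p\in[1,2]$, Theorem~\ref{thm:main} gives running time
\[
\sum_i\nnz(A_i)+d_{\max}^{\omega}+\tau\big(d\,d_{\max}^{1/2}+d^{1/2}d_{\max}^{3/2}\big),
\]
up to factors $(d/\eps)^{o(1)}\log^{O(1)}n$. If $d_{\max}\le\sqrt d$, the part after the input size is $\tau d\sqrt{d_{\max}}$. Table~\ref{tab} shows the case of two factors. The algorithm reads $\tau d\,(d/\eps)^{o(1)}$ entries of $b$. This nearly matches the lower bounds for general design matrices, which are $\Omega(d/\eps^2)$ for $p=1$ \citep{cd21} and $\Omega(d/\eps)$ for fixed $p\in(1,2)$ \citep{mmwy22}.

\begin{table}[t]
\centering
\caption{Running times for $p=1$, $q=2$, $n_1=n_2$ and $d_1=d_2=\sqrt d$, without subpolynomial factors.}\label{tab}
\begin{tabular}{ll}
\toprule
\citet{dssw18} & $n_1^{3/2}\poly(d/\eps)$\\
\citet{djssw19} & $\nnz(A_1)+\nnz(A_2)+\nnz(b)+\poly(d/\eps)$\\
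\citet{mmwy22} & $\nnz(A_1)+\nnz(A_2)+{}$one dense $(d/\eps^2)\times d$ regression\\
Theorem~\ref{thm:main} & $\nnz(A_1)+\nnz(A_2)+d^{5/4}/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

The outer algorithm is stochastic dual averaging \citep{n09}, with each gradient computed on a fresh product grid of about $d$ rows. It needs only $\tO(\tau)$ steps, provided that we can evaluate a smooth version of the norm dual to $x\mapsto\|\cA x\|_p$. For $p=1$, this evaluation amounts to finding a tensor of small $\ell_\infty$ norm in a given affine space, and it is the main difficulty.

As with tensor product codes, membership in the column space of a Kronecker product can be checked one fiber at a time. We use this to write the evaluation as a strongly convex problem with condition number about $d$, in which each coordinate interacts with only a few fibers. Accelerated gradient descent would need $\sqrt d$ exact products. We instead nest accelerated proximal point loops, in the manner of recursive preconditioning \citep{st14}. For each scale $s$, the recursion makes about $\sqrt{d/s}$ products which involve about $s$ fibers and tolerate entrywise error $1/\sqrt s$ times the Euclidean norm. By sketching and fast matrix multiplication, the cost of such a product is proportional to $\sqrt s$. All scales therefore have the same total cost.

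Several ingredients come from earlier work. The accelerated proximal point method is due to \citet{g92}, and inexact versions were analyzed by \citet{fgks15} and \citet{lmh15}. For matrix games, sparse estimates of gradient differences were used by \citet{cjst19}, and multi-scale sketches of products by \citet{cjjs24}. Our norm estimates follow an idea of \citet{cn20}, and our schedule of shrinking radii follows \citet{jn14}. The new parts are the recursion of Section~\ref{sec:rec}, which confines each subproblem to few fibers, and its combination with the product routine of Section~\ref{sec:prod}.

\subsection{Notation}

We assume $n_i\ge\max\{2,d_i\}$, so $q\le\log_2n$. Let $1/p+1/p'=1$ and $L=\log_2(4d/\eps)$. The notation $\tO$ hides $\log^{O(1)}(n/\eps)$, and $O^*$ also hides $\exp(O(\sqrt L\log L))=(d/\eps)^{o(1)}$. All constants, including those written $C$, are independent of $p$ and $q$. ``With high probability'' means with failure probability at most $(\eps/4d)^C$, for any desired constant $C$. We write $B^+$ for the pseudoinverse.

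We count exact operations on real numbers, including comparisons, powers and random draws. An entry of $b$ is read by giving its index. We fix $\omega\in(2,5/2)$ such that $t\times t$ matrices can be multiplied in time $O(t^\omega)$. One may take $\omega=2.372$ \citep{advxxz25}, or any $\omega>9/4$ by \citet{o26}. The choice affects only the term $d_{\max}^\omega$.

\section{BACKGROUND: LEWIS WEIGHTS AND GRIDS}\label{sec:bg}

Let $A$ have full column rank $D$ and nonzero rows $a_i^\top$. Its $\ell_p$ \emph{Lewis weights} are the positive numbers satisfying $w_i^{2/p}=a_i^\top(A^\top W^{1-2/p}A)^{-1}a_i$, where $W=\mathrm{diag}(w)$. They sum to $D$. We use three facts for $p\in[1,2]$.
\begin{itemize}
\item They can be approximated within a factor $1+\gamma$ in time $\tO((\nnz(A)+D^\omega)\poly(1/\gamma))$, with inverse polynomial failure probability \citep{cp15}.
\item $|a_i^\top x|^p\le w_i\|Ax\|_p^p$ for all $x$ (see \citealp{cd21}).
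\item The Lewis weights of a Kronecker product are the products of those of the factors \citep[Corollary 9.2]{mmwy22}.
\end{itemize}
We also use the following sampling theorem.

\begin{theorem}[{\citealp[Theorem 1.2]{dk26}}]\label{thm:dk}
Let $X$ be a $D$-dimensional space of functions on a probability space $(\Omega,\pi)$ such that $\|f\|_\infty^2\le\kappa D\|f\|_{L_2(\pi)}^2$ on $X$, where $\kappa\ge1$. Let $\gamma\in(0,1)$ and $m\ge2^{21}\gamma^{-2}\kappa D\log(2D)$. With probability at least $1-\exp(-2^{-20}m\gamma^2/(\kappa D))$, independent samples $i_1,\dots,i_m$ from $\pi$ satisfy $\frac1m\sum_t|f(i_t)|^p=(1\pm\gamma)\|f\|_{L_p(\pi)}^p$ for all $f\in X$ and $p\in[1,2]$.
\end{theorem}

We may assume $\cA\neq0$. In time $\tO(\nnz(A_i)+d_i^\omega)$ we restrict each $A_i$ to a maximal independent set of columns \citep{ckl13}. We also delete its zero rows, which only contribute a constant to $\|\cA x-b\|_p^p$.

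Next we merge small factors. Scan them from left to right and form maximal groups whose product of widths is at most $K_0=\max\{d_{\max},2^{\sqrt{\log_2d}}\}$. This writes $\cA=\widehat A_1\otimes\cdots\otimes\widehat A_g$, where $\widehat A_j$ has $D_j\le K_0$ columns and is never formed. Since $D_jD_{j+1}>K_0$, we have $g\le\min\{q,\,2\sqrt{\log_2d}+1\}$.

\begin{definition}[Grid]
Let $\pi_j$ be a distribution on the rows of $\widehat A_j$ which is within a factor $2$ of the Lewis weights divided by $D_j$. Let $S_j$ have $m_j$ independent rows, each equal to $(m_j\pi_j(i))^{-1/p}e_i^\top$ with probability $\pi_j(i)$. A \emph{grid} is $S=S_1\otimes\cdots\otimes S_g$, with the $S_j$ independent. It is \emph{good} if $\frac12\|\cA x\|_p\le\|S\cA x\|_p\le2\|\cA x\|_p$ for all $x$.
\end{definition}

We take $m_j=\lceil CL^2D_j\rceil$ and write
\begin{equation}\label{eq:par}
N=\prod_jm_j\le d\,L^{O(g)}=O^*(d),\qquad k=\max_jm_j=O^*(d_{\max}),\qquad \Gamma=\sqrt{Nk}+k^{3/2}.
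\end{equation}

\begin{lemma}[Grid sampling]\label{lem:grid}
The preprocessing above, including the distributions $\pi_j$, takes time $\tO(\sum_i\nnz(A_i)+d_{\max}^\omega)$ and succeeds with probability $0.99$. A grid then has the following properties.
\begin{enumerate}
\item[(I)] $\Ex\|Sy\|_p^p=\|y\|_p^p$ for every $y$.
\item[(II)] $S$ is good with high probability.
\item[(III)] Always, $\|S\cA x\|_p^p\le2^gd\,\|\cA x\|_p^p$ for all $x$.
\end{enumerate}
The matrices $S_j\widehat A_j$ and the vector $Sb$ can be formed in time $\tO(k^2+N)$.
\end{lemma}

All proofs are in Appendix~\ref{app}.

\section{SKETCHING PRODUCTS ALONG FIBERS}\label{sec:prod}

Fix a good grid $S_0$ and let $\cB=S_0\cA=B_1\otimes\cdots\otimes B_g$. Each $B_j\in\R^{m_j\times D_j}$ has full column rank. Put $Q_j=I-B_jB_j^+$. The coordinates of $\R^N$ are indexed by $[m_1]\times\cdots\times[m_g]$. A \emph{fiber of mode $j$} is obtained by fixing all indices except the $j$-th. There are $N/m_j$ of them, and each coordinate lies on one fiber of each mode.

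Let $\cZ$ be the Euclidean space of families $z=(z_f)_f$, with one vector $z_f\in\range(Q_j)$ for each $j$ and each fiber $f$ of mode $j$. Regard $z_f$ as a vector in $\R^N$ supported on $f$, and define $E:\cZ\to\R^N$ by
\[
Ez=g^{-1/2}\sum_fz_f,\qquad\text{so that}\qquad (E^\top r)_f=g^{-1/2}Q_j\,r|_f .
\]

\begin{lemma}[Fiber decomposition]\label{lem:E}
We have $\|Ez\|_2\le\|z\|_2$, $\|Ez\|_\infty\le\sqrt g\max_f\|z_f\|_2$ and $\sum_f\|(E^\top r)_f\|_2\le\sqrt g\|r\|_1$. The range of $E$ is $\ker\cB^\top$, and every $w\in\ker\cB^\top$ equals $Ez$ for some $z$ with $\|z\|_2^2=g\|w\|_2^2$.
\end{lemma}

We will rarely have time to apply $Q_j$. We say that $z$ is \emph{stored on $s$ fibers} if we hold a list of at most $s$ fibers and vectors $a_f\in\R^{m_j}$, such that $z_f=Q_ja_f$ on the list and $z_f=0$ elsewhere. The total length of these fibers is at most
\begin{equation}\label{eq:len}
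\sum_jm_j\min\{s,N/m_j\}\le g\sqrt{sNk}\le g\sqrt s\,\Gamma .
\end{equation}
Linear combinations are formed on the $a_f$. If $r$ has $m$ nonzero entries, then $E^\top r$ can be stored on $gm$ fibers without applying any $Q_j$.

\begin{lemma}[Sketched products]\label{lem:prod}
After preprocessing in time $\tO(k^\omega)$, the following holds. Given $z$ stored on $s$ fibers and an integer $1\le m\le s$, we can compute in time $\tO(\sqrt s\,\Gamma)$
\begin{enumerate}
\item[(I)] numbers $\nu_f$ with $\|z_f\|_2\le\nu_f\le2\|z_f\|_2$, for the stored fibers;
\item[(II)] a vector $h=\textsc{Product}(z,m)$, supported on these fibers, with $\|h-Ez\|_\infty\le\|z\|_2/\sqrt m$.
\end{enumerate}
Each call is correct with high probability, even if $z$ depends on earlier answers. In time $\tO(\sqrt N\,\Gamma)$ we can compute all $z_f$ and $Ez$ exactly, or apply a Kronecker product whose $j$-th factor has size at most $m_j\times m_j$.
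\end{lemma}

\section{A RECURSIVE PROXIMAL METHOD}\label{sec:rec}

Let $\sigma=\min\{p',\max\{2,\log_2N\}\}$, so that $\|y\|_{p'}\le\|y\|_\sigma\le2\|y\|_{p'}$ on $\R^N$. Define
\[
H(y)=\frac{\|y\|_\sigma^2}{2(\sigma-1)N^{2/\sigma}},\qquad \Delta_y(h)=H(y+h)-H(y)-\ip{\nabla H(y)}{h}.
\]
The function $\frac12\|\cdot\|_\sigma^2$ is $(\sigma-1)$-smooth with respect to $\|\cdot\|_\sigma$ \citep{bcl94}. Thus $H$ is convex and $1$-smooth with respect to $\|\cdot\|_\infty$, which gives the standard inequalities
\begin{equation}\label{eq:smooth}
\tfrac12\|\nabla H(y+h)-\nabla H(y)\|_1^2\le\Delta_y(h)\le\tfrac12\|h\|_\infty^2 .
\end{equation}
For $y\in\R^N$, $\lambda>0$ and $c\in\cZ$, we want to minimize
\[
\Phi_{y,\lambda,c}(z)=\Delta_y(Ez)+\tfrac\lambda2\|z-c\|_2^2\qquad(z\in\cZ).
\]
Let $z^*$ be the minimizer and $\gap(z)=\Phi_{y,\lambda,c}(z)-\Phi_{y,\lambda,c}(z^*)$. The gradient vanishes at $z^*$, so $\gap(z)=\Delta_{y+Ez^*}(E(z-z^*))+\frac\lambda2\|z-z^*\|_2^2$. By \eqref{eq:smooth},
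\begin{equation}\label{eq:growth}
\|\nabla H(y+Ez)-\nabla H(y+Ez^*)\|_1^2+\lambda\|z-z^*\|_2^2\le2\gap(z).
\end{equation}

Algorithm~\ref{alg:prox} reduces this problem to about $\sqrt M$ problems with parameter $M\lambda$. We set $M=C\,2^{\sqrt{\log_2N}}$ and
\[
K=\lceil7\sqrt M\rceil,\qquad\theta=\frac1{6MK^3},\qquad R=\lceil\log_2(2/\theta)\rceil,\qquad\beta^2=\frac{\theta}{1728\,g},
\]
where $C$ is large enough that $KR\le M/2$.

\begin{algorithm}[t]
\caption{Recursive proximal method}\label{alg:prox}
\begin{algorithmic}[1]
\Procedure{Prox}{$y,\lambda,c$}
\State \textbf{if} $\lambda\ge5$ \textbf{then return} $\lambda c/(1+\lambda)$
\State $\Lambda\gets M\lambda$, \ $m\gets\lceil\beta^{-2}/\Lambda\rceil$, \ $z_0\gets0$, \ $w_0\gets0$
\For{$t=0,\dots,K-1$}
  \State $\alpha\gets2/(t+2)$, \ $v\gets(1-\alpha)z_t+\alpha w_t$, \ $c'\gets c/M+(1-1/M)v$, \ $z\gets0$
  \For{$R$ rounds}\label{ln:start}
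    \State $h\gets\textsc{Product}(z,m)$
    \State $r\gets\nabla H(y+h)-\nabla H(y)$, keeping only its $m$ entries of largest magnitude\label{ln:top}
    \State $u\gets c'-z-E^\top r/\Lambda$
    \State $u'\gets u$, keeping only its $m$ fibers of largest estimated norm $\nu_f$
    \State $z\gets z+(u-u')+\textsc{Prox}(y+h,\Lambda,u')$\label{ln:end}
  \EndFor
  \State $z_{t+1}\gets z$, \ $w_{t+1}\gets w_t+(z_{t+1}-v)/\alpha$
\EndFor
\State \Return $z_K$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The vector $u$ is an approximate gradient step of size $1/\Lambda$. A step this long is unsafe in general, but its light fibers change $Ez$ very little in $\ell_\infty$. Line~\ref{ln:end} therefore takes the step on the light fibers and passes only the $m$ heavy fibers to the recursive call. The next lemma shows that a constant-factor guarantee from that call suffices, so errors do not accumulate across levels.

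\begin{lemma}[Refinement]\label{lem:refine}
Suppose that all calls to Lemma~\ref{lem:prod} are correct, and that each recursive call returns a point whose gap, for its own objective, is at most $1/6$ of the gap of $0$. Then Lines~\ref{ln:start}--\ref{ln:end} produce $z$ with $\gap(z)\le\theta\gap(0)$ for the objective $\Phi_{y,\Lambda,c'}$.
\end{lemma}

\begin{theorem}[Recursive solver]\label{thm:prox}
Let $\lambda_0=1/((\sigma-1)gN)$. For every $y\in\R^N$ and $c\in\cZ$, $\textsc{Prox}(y,\lambda_0,c)$ runs in time $O^*(\sqrt N\,\Gamma)$. With high probability its output satisfies $\gap(z)\le\gap(0)/6$.
\end{theorem}

\section{TENSOR PRODUCT $\ell_p$ REGRESSION}\label{sec:main}

Let $\|\cdot\|_*$ be the norm dual to $x\mapsto\|\cB x\|_p$. Theorem~\ref{thm:prox} lets us run dual averaging in this geometry.

\begin{lemma}[Online directions]\label{lem:online}
Let $T\le\poly(4d/\eps)$ and $G>0$. There is a procedure $\textsc{Online}(T,G)$ which, for $t=1,\dots,T$, outputs $v_t\in\R^d$ and then receives $\zeta_t\in\R^d$. Each step takes time $O^*(\sqrt N\,\Gamma)$. With high probability, $\|\cB v_t\|_p\le13$ for all $t$, and if $\frac1T\sum_t\|\zeta_t\|_*^2\le G^2$ then
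\[
\frac1T\sum_{t=1}^T\ip{\zeta_t}{v_t-u}\le13\,G\sqrt{\sigma/T}\qquad\text{for all $u$ with }\|\cB u\|_p\le4 .
\]
\end{lemma}

\begin{corollary}[Starting point]\label{cor:start}
In time $O^*(\sqrt N\,\Gamma)$ we can find, with high probability, an $x_0$ such that $\|\cB x_0-S_0b\|_p\le3\min_x\|\cB x-S_0b\|_p$.
\end{corollary}

For a grid $S$ write $F_S(x)=\|S(\cA x-b)\|_p^p$. Algorithm~\ref{alg:main} improves $x_0$ using subgradients of these functions. The optimal cost cannot be estimated from few entries of $b$, since it may be dominated by an unseen outlier. We use instead a scale $\rho$ measured on pilot samples. The proof shows that if $\rho$ is too small, then $x_0$ is already nearly optimal.

\begin{algorithm}[t]
\caption{$\ell_p$ tensor product regression}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{KronRegression}{$A_1,\dots,A_q,b,p,\eps$}
\State Preprocess as in Section~\ref{sec:bg}. Set $J\gets\lceil\log_2(2/\eps)\rceil$ and $T\gets\lceil CL^5\tau\rceil$
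\State Draw a grid $S_0$, preprocess $\cB=S_0\cA$ by Lemma~\ref{lem:prod}, and find $x_0$ by Corollary~\ref{cor:start}
\State Draw $100J$ pilot batches of $T$ grids. Let $\rho^p$ be the largest batch average of $F_S(x_0)$
\State \textbf{if} $\rho=0$ \textbf{then return} $x_0$
\For{$j=0,\dots,J-1$}
  \State $r_j\gets8\rho\,2^{-j}$. Start $\textsc{Online}(T,G)$ with $G=8(833\rho)^{p-1}$
  \For{$t=1,\dots,T$}
    \State Obtain $v_t$ and set $x_{j,t}\gets x_j+r_jv_t$
    \State Draw a fresh grid $S$ and give \textsc{Online} a subgradient $\zeta_t$ of $F_S$ at $x_{j,t}$
  \EndFor
  \State $x_{j+1}\gets\frac1T\sum_tx_{j,t}$
\EndFor
\State \Return $x_J$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let $q\ge1$, $p\in[1,2]$, $\eps\in(0,1)$ and $\tau=\min\{\eps^{-2},((p-1)\eps)^{-1}\}$. For every $\cA=A_1\otimes\cdots\otimes A_q$ and $b$, Algorithm~\ref{alg:main} returns $\widehat x$ such that, with probability at least $9/10$,
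\[
\|\cA\widehat x-b\|_p\le(1+\eps)\min_x\|\cA x-b\|_p .
\]
Its running time is
\[
\tO\Big(\sum_{i=1}^q\nnz(A_i)\Big)+O^*\Big(d_{\max}^\omega+\tau\big(d\,d_{\max}^{1/2}+d^{1/2}d_{\max}^{3/2}\big)\Big).
\]
It reads at most $\tau d\,L^{O(\min\{q,\sqrt L\})}$ entries of $b$, from a set chosen independently of $b$.
\end{theorem}

If $d_{\max}\le\sqrt d$, the second term is $O^*(\tau d\sqrt{d_{\max}})$, because $\omega<5/2$. For $q\ge2$ factors of equal width it is $O^*(\tau d^{1+1/(2q)})$. In particular it is $O^*(d^{5/4}/\eps^2)$ for $q=2$ and $p=1$.

\section{CONCLUSION}

For $1\le p\le2$ and two factors of equal width, Kronecker product regression can be solved in input sparsity time plus $O^*(\tau d^{5/4})$, with a nearly optimal number of reads of $b$. The result is asymptotic: it uses fast matrix multiplication and exact arithmetic, and we have not tested it numerically. With two factors, our recursion allows about $d^{1/4}$ successive calls which each need one fiber exactly, at cost about $d$ per call. A smaller $\omega$ therefore does not lower our exponent $5/4$. We leave open whether $d^{\omega/2+o(1)}$ is attainable for $p=1$, and what the best bound is for $p>2$.

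\appendix
\section{Missing Proofs}\label{app}

\subsection{Proofs for Grid Sampling}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Approximate the Lewis weights of each $A_i$ within $1+1/(4q)$, normalize them, and let $\pi_j$ be the product distribution over group $j$. It is within a factor $(1+1/(4q))^{2q}<2$ of the normalized Lewis weights of $\widehat A_j$. We sample from it one factor at a time, and a sampled row is formed in time $\tO(D_j)$. This gives the time bounds. Property (I) holds because each row of $S$ has marginal distribution $\pi_1\times\cdots\times\pi_g$ and is rescaled accordingly.

Fix a group and drop the index $j$. Let $w$ be the Lewis weights of $\widehat A$, let $Y=\widehat A^\top W^{1-2/p}\widehat A$, and let $f_x(i)=\pi(i)^{-1/p}a_i^\top x$. Cauchy--Schwarz gives $(a_i^\top x)^2\le w_i^{2/p}x^\top Yx$. Since $w_i/(2D)\le\pi(i)\le2w_i/D$,
\[
\|f_x\|_\infty^2\le(2D)^{2/p}\,x^\top Yx,\qquad\|f_x\|_{L_2(\pi)}^2\ge(2/D)^{1-2/p}\,x^\top Yx .
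\]
So Theorem~\ref{thm:dk} applies with $\kappa=8$. Take $\gamma=1/(2g)$ and recall that $g^2=O(L)$. With high probability, $\|S_j\widehat A_jx\|_p^p=(1\pm\gamma)\|\widehat A_jx\|_p^p$ for all $j$ and $x$. Also $\|S_j\widehat A_jx\|_p^p\le2D_j\|\widehat A_jx\|_p^p$ always, because $|a_i^\top x|^p\le w_i\|\widehat Ax\|_p^p$.

Such inequalities persist when both matrices are tensored with the same other factors. Indeed, the $p$-th power of the norm is then a sum, over the rows of the other factors, of terms to which the inequality applies. Replacing the $g$ factors one at a time proves (II) and (III).
\end{proof}

\subsection{Proofs for Products along Fibers}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
Each coordinate lies on $g$ fibers and each $Q_j$ is an orthogonal projection. Hence $\|E^\top r\|_2^2\le g^{-1}\sum_f\|r|_f\|_2^2=\|r\|_2^2$. The same count gives the bound on $\|Ez\|_\infty$, and $\sum_f\|(E^\top r)_f\|_2\le g^{-1/2}\sum_f\|r|_f\|_1=\sqrt g\|r\|_1$.

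Since $B_j^\top Q_j=0$, we have $\cB^\top E=0$. Let $Q_j$ and $P_j=I-Q_j$ act on mode $j$ of $\R^N$. These projections commute, $P_1\cdots P_g$ is the projection onto $\range(\cB)$, and
\[
I-P_1\cdots P_g=\sum_jQ_jP_1\cdots P_{j-1}
\]
is a sum of mutually orthogonal projections. For $w\in\ker\cB^\top$, take the mode-$j$ components of $z$ to be the mode-$j$ fibers of $\sqrt g\,Q_jP_1\cdots P_{j-1}w$. Then $Ez=w$ and $\|z\|_2^2=g\|w\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Let $t\le2m_j$ and $\ell\le N/m_j$. We multiply a $t\times m_j$ matrix by an $m_j\times\ell$ matrix by cutting both into square blocks of side $\min\{t,m_j,\ell\}$. Since $\omega<5/2$, the time is
\begin{equation}\label{eq:mm}
O\Big(\frac{t\,m_j\,\ell}{\sqrt{\min\{t,\ell\}}}\Big)=O\big(m_j\sqrt{t\ell}\sqrt{\max\{t,\ell\}}\big)=O(\sqrt{t\ell}\;\Gamma).
\end{equation}
Taking $t=m_j$ and $\ell=N/m_j$ for each mode gives the exact operations. The matrices $B_j^+$ and $Q_j$ are precomputed in time $O(k^\omega)$ each.

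\emph{Norms.} Draw a standard Gaussian matrix $G_j$ with $O(m_j+L)$ rows and $m_j$ columns, and precompute $G_jQ_j$. Slabs in $\R^{m_j}$ have VC dimension $O(m_j)$. A standard Gaussian $Z$ has $\Pr[|Z|\le1/2]<0.39$ and $\Pr[|Z|\le1]>0.68$. By the VC uniform convergence theorem, with high probability the following holds for \emph{all} $x\ne0$: at most $45\%$ of the entries of $G_jx$ have magnitude at most $\|x\|_2/2$, and at least $60\%$ have magnitude at most $\|x\|_2$.

In a call, evaluate $O(L)$ fresh random entries of $(G_jQ_j)a_f$, and let $\nu_f$ be twice their median magnitude. A Chernoff bound gives (I), and \eqref{eq:len} bounds the time.

\emph{Entries.} Let $W_j$ consist of $m_j$ columns of the $\pm1$ Walsh--Hadamard matrix of order $m_j'\in[m_j,2m_j)$, and precompute $W_jQ_j$. For any $x$ and a uniformly random row $\alpha$, the variable $(W_j)_{\alpha i}(W_jx)_\alpha$ has mean $x_i$ and second moment $\|x\|_2^2$.

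Let $\nu^2=\sum_f\nu_f^2\le4\|z\|_2^2$. If $\nu=0$, return $0$. Otherwise let $t_f$ be the least power of two which is at least $\max\{1,16gm\nu_f^2/\nu^2\}$, capped at $m_j'$. Then $\sum_ft_f\le s+32gm$. If $t_f=m_j'$, we use all rows of $W_j$ and recover $z_f$ exactly. Otherwise we average the estimator over $t_f$ fresh random rows. For each entry of $z_f$ the variance is at most $\|z_f\|_2^2/t_f\le\|z\|_2^2/(4gm)$, so the error is at most $\|z\|_2/\sqrt{gm}$ with probability $3/4$. The entrywise median of $O(L)$ repetitions achieves this for all entries with high probability. Let $h$ be $g^{-1/2}$ times the sum of the estimated fibers. Each coordinate lies on $g$ fibers, so (II) holds.

This argument needs no independence between fibers. In each repetition we therefore use the same rows for all fibers of mode $j$ with $t_f=t$. If there are $\ell$ such fibers, their measurements are the product of $t$ rows of $W_jQ_j$ with the $m_j\times\ell$ matrix of their vectors $a_f$. Since $t\ell\le s+32gm$, this takes time $\tO(\sqrt s\,\Gamma)$ by \eqref{eq:mm}. One fast Hadamard transform per fiber then gives the estimates, within the same time by \eqref{eq:len}. There are $O(g\log k)$ pairs $(j,t)$.

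The property of $G_j$ holds for all vectors at once, and all other randomness is fresh. Hence adaptive inputs are allowed.
\end{proof}

\subsection{Proofs for the Recursive Proximal Method}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
In this proof $\Phi=\Phi_{y,\Lambda,c'}$, with minimizer $z^*$, and $a=\sqrt{2\gap(0)}$. Consider a round which starts at $z$ with $\gap(z)\le\gap(0)$ and ends at $z^+$. We show that
\begin{equation}\label{eq:round}
\gap(z^+)\le\tfrac12\gap(z)+\tfrac\theta4\gap(0).
\end{equation}
This preserves the assumption on $z$. After $R$ rounds it gives $\gap(z)\le(2^{-R}+\theta/2)\gap(0)\le\theta\gap(0)$.

\emph{Step 1: the errors are small.} Let $r^*=\nabla H(y+Ez^*)-\nabla H(y)$. Applying \eqref{eq:growth} at $0$ and at $z$ shows that each of
\[
\sqrt\Lambda\|z^*\|_2,\qquad\sqrt\Lambda\|z-z^*\|_2,\qquad\|r^*\|_1,\qquad\|\nabla H(y+Ez)-\nabla H(y+Ez^*)\|_1
\]
is at most $a$. Since $1/\sqrt m\le\beta\sqrt\Lambda$, we get $\|h-Ez\|_\infty\le2\beta a$. By \eqref{eq:smooth} and the triangle inequality, $\|\nabla H(y+h)-\nabla H(y)\|_1\le2a+2\beta a\le3a$. Let $\xi=\nabla H(y+h)-\nabla H(y)-r$ be the discarded part. Its entries have magnitude at most $3a/m$, so
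\[
\|r\|_1\le3a,\qquad\|\xi\|_2\le3a/\sqrt m\le3\beta a\sqrt\Lambda .
\]
Optimality of $z^*$ says that $c'=z^*+E^\top r^*/\Lambda$. Hence $u=(z^*-z)+E^\top(r^*-r)/\Lambda$. By Cauchy--Schwarz and Lemma~\ref{lem:E}, the average of $\|u_f\|_2$ over any $m$ fibers is at most
\[
\frac{\|z^*-z\|_2}{\sqrt m}+\frac{4a\sqrt g}{\Lambda m}\le\beta a+4\sqrt g\,\beta^2a\le2\beta a .
\]
Let $u''=u-u'$, which is zero if at most $m$ fibers are stored. The estimate of a fiber that was not kept is at most the average estimate of those kept. So every fiber of $u''$ has norm at most $4\beta a$. Put $e=h-Ez-Eu''$ and $\eta=6\sqrt g\,\beta a$. Lemma~\ref{lem:E} now gives
\begin{equation}\label{eq:err}
\|e\|_\infty\le\eta,\qquad\|\xi\|_2\le\sqrt\Lambda\,\eta .
\end{equation}

\emph{Step 2: the recursive call solves a perturbed problem.} Define $\widetilde\Phi(x)=\Phi_{y+h,\Lambda,u'}(x-z-u'')$ for $x\in\cZ$. We have
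\[
y+h+E(x-z-u'')=y+Ex+e,\qquad (x-z-u'')-u'=x-c'+E^\top r/\Lambda .
\]
Expanding, we obtain, up to a constant independent of $x$,
\begin{align*}
\widetilde\Phi(x)-\Phi(x)&=H(y+Ex+e)-H(y+Ex)-\ip{\xi}{Ex}\\
&=\ip{\nabla H(y+Ex)}{e}+\Delta_{y+Ex}(e)-\ip{\xi}{Ex}.
\end{align*}
Compare this expression at $x$ and at $z^*$. By \eqref{eq:smooth}, \eqref{eq:err} and \eqref{eq:growth},
\begin{align}
\big|\widetilde\Phi(x)-\widetilde\Phi(z^*)-\gap(x)\big|
&\le\eta\big(\|\nabla H(y+Ex)-\nabla H(y+Ez^*)\|_1+\sqrt\Lambda\|x-z^*\|_2\big)+\tfrac12\eta^2\notag\\
&\le2\eta\sqrt{\gap(x)}+\tfrac12\eta^2\le\tfrac12\gap(x)+\tfrac52\eta^2.\label{eq:pert}
\end{align}

\emph{Step 3: progress.} The vectors $u'$ and $u''$ are orthogonal and $\Delta\ge0$. Therefore $\widetilde\Phi(z+u'')=\frac\Lambda2\|u'\|_2^2\le\frac\Lambda2\|u\|_2^2\le\widetilde\Phi(z)$. The guarantee of the recursive call gives
\[
\widetilde\Phi(z^+)\le\tfrac16\widetilde\Phi(z+u'')+\tfrac56\min\widetilde\Phi\le\tfrac16\widetilde\Phi(z)+\tfrac56\widetilde\Phi(z^*).
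\]
Subtract $\widetilde\Phi(z^*)$ and apply \eqref{eq:pert} on both sides:
\[
\tfrac12\gap(z^+)-\tfrac52\eta^2\le\tfrac16\big(\tfrac32\gap(z)+\tfrac52\eta^2\big).
\]
Thus $\gap(z^+)\le\frac12\gap(z)+6\eta^2$. Finally $6\eta^2=432g\beta^2\gap(0)=\frac\theta4\gap(0)$, which proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
\emph{Correctness.} There are $\poly(4d/\eps)$ calls to Lemma~\ref{lem:prod}, so with high probability all are correct. We show by induction from the leaves that every call to \textsc{Prox} divides the gap of $0$ by at least $6$. Write $\Phi=\Phi_{y,\lambda,c}$, with minimizer $z^*$, and let $\mathcal E=\gap(0)$.

The function $\Phi$ is $\lambda$-strongly convex and $(1+\lambda)$-smooth in $\ell_2$, and $\nabla\Phi(0)=-\lambda c$. If $\lambda\ge5$, the output is one gradient step, and its gap is at most $\mathcal E/(1+\lambda)\le\mathcal E/6$.

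Otherwise let $\kappa=(M-1)\lambda$. In iteration $t$, the function $\Phi_v=\Phi+\frac\kappa2\|\cdot-v\|_2^2$ equals $\Phi_{y,\Lambda,c'}$ up to a constant. Let $z_v$ be its minimizer and $\varepsilon_t=\Phi_v(z_{t+1})-\Phi_v(z_v)$. For every $x$, Young's inequality and the $\Lambda$-strong convexity of $\Phi_v$ give
\[
\tfrac\kappa2\|x-z_{t+1}\|_2^2\le\tfrac\Lambda2\|x-z_v\|_2^2+(M-1)\tfrac\Lambda2\|z_{t+1}-z_v\|_2^2\le\Phi_v(x)-\Phi_v(z_{t+1})+M\varepsilon_t .
\]
Take $x=(1-\alpha)z_t+\alpha z^*$. Then $x-v=\alpha(z^*-w_t)$ and $x-z_{t+1}=\alpha(z^*-w_{t+1})$. By convexity of $\Phi$,
\[
\gap(z_{t+1})+\tfrac{\kappa\alpha^2}2\|w_{t+1}-z^*\|_2^2\le(1-\alpha)\gap(z_t)+\tfrac{\kappa\alpha^2}2\|w_t-z^*\|_2^2+M\varepsilon_t .
\]
Set $P_t=\frac{(t+1)^2}4\gap(z_t)+\frac\kappa2\|w_t-z^*\|_2^2$. Dividing by $\alpha^2$ yields $P_{t+1}\le P_t+K^2M\varepsilon_t$. By \eqref{eq:growth}, $\frac\kappa2\|z^*\|_2^2\le(M-1)\mathcal E$, so $P_0\le M\mathcal E$.

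We claim that $P_t\le(1+t/K)M\mathcal E$. Suppose this holds up to $t$. Since $z_{i+1}$ is a convex combination of $z_i$ and $w_{i+1}$, the point $v$ is a convex combination of $w_0,\dots,w_t$. Hence $\frac\kappa2\|v-z^*\|_2^2\le2M\mathcal E$, and
\[
\Phi_v(0)-\Phi_v(z_v)\le\mathcal E+\kappa\|v-z^*\|_2^2+\kappa\|z^*\|_2^2\le6M\mathcal E .
\]
Lemma~\ref{lem:refine} gives $\varepsilon_t\le6M\theta\mathcal E=\mathcal E/K^3$, which proves the claim for $t+1$. Consequently $\gap(z_K)\le8M\mathcal E/K^2\le\mathcal E/6$.

\emph{Number of fibers.} In a call which is not a leaf, $\Lambda<5M\le\beta^{-2}$, so $m\le2\beta^{-2}/\Lambda$. Thus the input $c$ of any call with parameter $\lambda$ is stored on $2\beta^{-2}/\lambda$ fibers. This includes the root, because there are at most $gN\le1/\lambda_0$ fibers in total. Every other fiber used in the call comes from a vector $E^\top r$, formed in this call or in a descendant. Each call has at most $KR\le M/2$ children, so the number of such fibers is at most
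\[
\sum_{i\ge1}(KR)^i\,\frac{2g\beta^{-2}}{M^i\lambda}\le\frac{2g\beta^{-2}}{\lambda}.
\]
All elements of $\cZ$ in the call are therefore stored on $s=4g\beta^{-2}/\lambda$ fibers.

\emph{The vector $y$.} We keep a single global array for $y$, together with $\sum_i|y_i|^\sigma$ and a balanced search tree ordered by $|y_i|$. Building these costs $\tO(N)$. We add $h$ before a recursive call and subtract it afterwards, at cost $\tO(\nnz(h))$.

We have $\nabla H(y)_i=\chi(y)\,\mathrm{sign}(y_i)|y_i|^{\sigma-1}$, where the scalar $\chi(y)$ is determined by the stored sum. Outside the support of $h$, the entries of $\nabla H(y+h)-\nabla H(y)$ thus have magnitudes proportional to $|y_i|^{\sigma-1}$. Line~\ref{ln:top} needs to inspect only the support of $h$ and the $m$ largest $|y_i|$ outside it. This takes time $\tO(\nnz(h)+m)$, and $\nnz(h)$ is bounded by \eqref{eq:len}.

\emph{Total time.} We have $\beta^{-2}=gM^{O(1)}$ and $1/\sqrt\lambda\le1/\sqrt{\lambda_0}=\tO(\Gamma)$. By the above and Lemma~\ref{lem:prod}, a call with parameter $\lambda$ takes time $M^{O(1)}\tO(\Gamma/\sqrt\lambda)$, excluding its children. At depth $i$ there are $(KR)^i$ calls with $\lambda=M^i\lambda_0$. Since $K\le8\sqrt M$, together they take time
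\[
(8R)^i\,M^{O(1)}\,\tO(\sqrt N\,\Gamma).
\]
The depth and $R$ are both $O(\sqrt{\log N})$, and $\log N=O(L)$. The total is $O^*(\sqrt N\,\Gamma)$.
\end{proof}

\subsection{Proofs for Tensor Product $\ell_p$ Regression}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
\emph{A smooth dual norm.} For $\xi\in\R^d$ let $y_\xi=(\cB^+)^\top\xi$. With $\mu=N^{2/\sigma-1}/g$, define
\begin{equation}\label{eq:Psi}
\Psi(\xi)=\min_{z\in\cZ}\ \tfrac12\|y_\xi+Ez\|_\sigma^2+\tfrac\mu2\|z\|_2^2 .
\end{equation}
By duality, $\|\zeta\|_*=\min\{\|y\|_{p'}:\cB^\top y=\zeta\}$. Let $y$ attain this minimum. Then $y_\zeta$ is the orthogonal projection of $y$ onto $\range(\cB)$, so Lemma~\ref{lem:E} gives a $z$ with
\begin{equation}\label{eq:rep}
y=y_\zeta+Ez,\qquad\mu\|z\|_2^2\le N^{2/\sigma-1}\|y\|_2^2\le\|y\|_\sigma^2\le4\|\zeta\|_*^2 .
\end{equation}
Since also $\cB^\top(y_\xi+Ez)=\xi$ for every $z$, we get $\|\xi\|_*^2\le2\Psi(\xi)\le8\|\xi\|_*^2$. The function $\Psi$ is convex, even and $2$-homogeneous, so $\sqrt{2\Psi}$ is a norm.

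Let $z^*$ attain \eqref{eq:Psi}, and let $r$ be the gradient of $\frac12\|\cdot\|_\sigma^2$ at $y_\xi+Ez^*$. Then $E^\top r+\mu z^*=0$. With $y,z$ as in \eqref{eq:rep}, use $z^*+z$ as a candidate for $\xi+\zeta$:
\begin{align*}
\Psi(\xi+\zeta)&\le\Psi(\xi)+\ip ry+\mu\ip{z^*}z+\tfrac{\sigma-1}2\|y\|_\sigma^2+\tfrac\mu2\|z\|_2^2\\
&\le\Psi(\xi)+\ip{\cB^+r}{\zeta}+2\sigma\|\zeta\|_*^2 .
\end{align*}
Together with convexity, this shows that $\Psi$ is differentiable and $\nabla\Psi(\xi)=\cB^+r$.

\emph{Regret.} Let $a=G\sqrt{\sigma T}$ and $\phi=\sqrt{a^2+2\Psi}$. The function $\phi$ is $3$-Lipschitz for $\|\cdot\|_*$, so $\|\cB\nabla\phi\|_p\le3$. By concavity of the square root,
\[
\phi(\xi+\zeta)\le\phi(\xi)+\ip{\nabla\phi(\xi)}\zeta+2\sigma\|\zeta\|_*^2/a .
\]
Let $\xi_t=-\sum_{i<t}\zeta_i$. The procedure outputs a vector $v_t$ with $\|\cB(v_t-4\nabla\phi(\xi_t))\|_p\le1/\sqrt T$. In particular $\|\cB v_t\|_p\le13$. If $\sum_t\|\zeta_t\|_*^2\le TG^2$, summing the last display gives $\sum_t\ip{\zeta_t}{\nabla\phi(\xi_t)}\le3a-\phi(\xi_{T+1})$. For $\|\cB u\|_p\le4$ we have $-\sum_t\ip{\zeta_t}u\le4\|\xi_{T+1}\|_*\le4\phi(\xi_{T+1})$. Hence
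\[
\sum_t\ip{\zeta_t}{v_t-u}\le12a+G\sqrt T\le13G\sqrt{\sigma T}.
\]

\emph{Computing $v_t$.} The objective in \eqref{eq:Psi} is $(\sigma-1)N^{2/\sigma}$ times $H(y_\xi+Ez)+\frac{\lambda_0}2\|z\|_2^2$. Given $z$, compute $y=y_\xi+Ez$ exactly and set $c=-z-E^\top\nabla H(y)/\lambda_0$. The rescaled objective at $z+w$ is $\Phi_{y,\lambda_0,c}(w)$ plus a constant. By Theorem~\ref{thm:prox}, adding $\textsc{Prox}(y,\lambda_0,c)$ to $z$ divides the optimality gap by $6$.

At $z=0$ the gap in \eqref{eq:Psi} is at most $\frac12\|y_\xi\|_2^2\le\frac12N\|\xi\|_*^2$. After $O(\log(N/\gamma))$ repetitions it is at most $\gamma^2\|\xi\|_*^2$. Since $\phi(\xi)\ge\|\xi\|_*$, we then know $\phi(\xi)$ within a factor $1+\gamma^2$. By \eqref{eq:growth}, we know $r$ with $\ell_1$ error at most $\sqrt{2\sigma N}\gamma\|\xi\|_*$. Moreover $\|\cB\cB^+w\|_p\le\sqrt N\|w\|_1$ for all $w$. So we obtain $\nabla\phi(\xi)=\cB^+r/\phi(\xi)$ with error $O(N\sqrt\sigma\gamma)$ in the norm $\|\cB\cdot\|_p$. It suffices to take $\gamma=1/\poly(NT)$, which needs $O(L)$ repetitions. As $\cB^+=B_1^+\otimes\cdots\otimes B_g^+$, all exact products are covered by Lemma~\ref{lem:prod}.
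\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:start}]
Let $f(x)=\|\cB x-S_0b\|_p$, with minimum $f^*$ at $x^*$. Its subgradients have dual norm at most $1$. Start from the least squares solution $x=\cB^+S_0b$, which has $f(x)\le\sqrt Nf^*$.

Given $x$ with $f(x)>0$, run $\textsc{Online}(\lceil676\sigma\rceil,1)$ with subgradients at the points $x+f(x)v_t$, and let $x'$ be the average of these points. Since $\|\cB(x^*-x)\|_p\le2f(x)$, we may take $u=(x^*-x)/f(x)$ in Lemma~\ref{lem:online}. Convexity gives $f(x')\le f^*+f(x)/2$. After $\lceil\log_2N\rceil$ repetitions the value is at most $3f^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm draws at most $1+101JT=O(L^6\tau)$ grids, and reads at most $N$ entries of $b$ on each. After preprocessing, each grid accounts for time $O^*(\sqrt N\,\Gamma)=O^*(N\sqrt k+\sqrt Nk^{3/2})$. The stated bounds follow from \eqref{eq:par}.

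With probability at least $0.97$, the preprocessing succeeds, all grids are good, and all calls to Lemma~\ref{lem:prod} are correct. Fix a successful preprocessing. We analyze the coupled run in which a bad grid is redrawn and an incorrect answer is replaced by an exact one. In this run the grids are independent, and their law is conditioned on being good. With expectations $\Ex'$ under this law, set
\[
F(x)=\Ex'F_S(x),\qquad\|x\|=(\Ex'\|S\cA x\|_p^p)^{1/p}.
\]
The norm $\|x\|$ and the norms $\|S\cA x\|_p$ of good grids are all within a factor $4$ of each other. Minkowski's inequality gives
\[
|F(x)^{1/p}-F(x')^{1/p}|\le\|x-x'\|\le F(x)^{1/p}+F(x')^{1/p}.
\]
Let $x^*$ minimize $F$, and put $V=F(x^*)^{1/p}$ and $e_j=\|x_j-x^*\|$. Let $r_j=8\rho2^{-j}$ for $0\le j\le J$. If $\rho=0$, set $x_j=x_0$ for all $j$.

\emph{Step 1: all iterates have bounded cost.} By Markov's inequality, $F_{S_0}(x^*)\le100V^p$ with probability $0.99$. Corollary~\ref{cor:start} then gives $e_0\le16F_{S_0}(x^*)^{1/p}\le1600V$. Again by Markov's inequality, $\rho^p\le10^4JF(x_0)$ with probability $0.99$. Every point $x=x_j$ or $x=x_{j,t}$ satisfies
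\begin{equation}\label{eq:ball}
\|\cB(x-x_0)\|_p\le13\sum_jr_j\le208\rho .
\end{equation}
So $\rho$ and all the values $F(x)^{1/p}$ are at most a fixed $U=O(LV)$. Put $\gamma=C_1U^{p-1}\sqrt{L/T}$, for a large constant $C_1$.

\emph{Step 2: one epoch.} Let $u_j$ minimize $F$ on $\{x:\|x-x_j\|\le r_j\}$. We show that, except with probability $0.02$,
\begin{equation}\label{eq:epoch}
F(x_{j+1})\le F(u_j)+\gamma r_j\qquad\text{for all }j<J.
\end{equation}
This is trivial if $\rho=0$. Given $x_0$, the batch of grids in epoch $j$ and the pilot batches are exchangeable. Hence the average of $F_S(x_0)$ over the epoch exceeds $\rho^p$ with probability at most $1/(100J)$. If it does not, then \eqref{eq:ball} and Minkowski's inequality bound the average of $F_S(x_{j,t})$ over the epoch by $(833\rho)^p$.

By H\"older's inequality, $\|\zeta_t\|_*\le8F_S(x_{j,t})^{1-1/p}$, where $0^0=1$. The map $s\mapsto s^{2-2/p}$ is concave, so $\frac1T\sum_t\|\zeta_t\|_*^2\le G^2$. Lemma~\ref{lem:online} with $u=(u_j-x_j)/r_j$ now gives
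\[
\frac1T\sum_t\ip{\zeta_t}{x_{j,t}-u_j}\le13Gr_j\sqrt{\sigma/T}\le\gamma r_j/2 .
\]
The expectation $\bar\zeta_t$ of $\zeta_t$ given the past is a subgradient of $F$ at $x_{j,t}$. The variables $\ip{\bar\zeta_t-\zeta_t}{x_{j,t}-u_j}$ are martingale differences. By the same concavity, their conditional second moments are $O(r_j^2U^{2p-2})$. By Chebyshev's inequality, their average exceeds $\gamma r_j/2$ with probability at most $1/(100J)$. Convexity of $F$ gives \eqref{eq:epoch}.

\emph{Step 3: the first radius.} Let $\widehat F$ be the average of $F_S$ over the first pilot batch. We have
\[
|F_S(x_0)-F_S(x^*)|\le8e_0\max\{F_S(x_0),F_S(x^*)\}^{1-1/p},
\]
whose second moment is $O(e_0^2U^{2p-2})$. So, except with probability $0.01$,
\[
F(x_0)-V^p\le\widehat F(x_0)-\widehat F(x^*)+\gamma e_0 .
\]
If $e_0>r_0=8\rho$, then $\widehat F(x^*)^{1/p}\ge e_0/4-\rho\ge\rho\ge\widehat F(x_0)^{1/p}$. In that case $F(x_0)-V^p\le\gamma e_0$.

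\emph{Step 4: combining the epochs.} Suppose first that $e_j\le r_j$ for all $j\le J$. Then \eqref{eq:epoch} gives $F(x_J)-V^p\le\gamma r_{J-1}\le8\eps\gamma U$.

Otherwise let $i$ be the first index with $e_i>r_i$. Then $F(x_i)-V^p\le2\gamma e_i$. This follows from Step 3 if $i=0$, and from \eqref{eq:epoch} with $j=i-1$ if $i>0$. Since $F(u_j)\le F(x_j)$, the later epochs add at most $\gamma\sum_{j\ge i}r_j\le2\gamma e_i$. Thus
\[
F(x_J)-V^p\le4\gamma e_i .
\]
We always have $e_i\le2U$. For $p>1$ we also use the inequality
\[
\Big\|\frac{f+f'}2\Big\|^2+(p-1)\Big\|\frac{f-f'}2\Big\|^2\le\frac{\|f\|^2+\|f'\|^2}2,
\]
valid in every $L_p$ space with $1<p\le2$ \citep{bcl94}. Apply it to the residuals of $x_i$ and $x^*$, in the $L_p$ norm that defines $F$. Their midpoint has norm at least $V$, so
\[
(p-1)e_i^2\le2\big(F(x_i)^{2/p}-V^2\big)\le4U^{2-p}\big(F(x_i)-V^p\big)\le8\gamma U^{2-p}e_i .
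\]
Since $U^p=O(L^2V^p)$, in all cases
\[
\frac{F(x_J)-V^p}{C}\le V^p\Big(\eps\sqrt{L^5/T}+\min\Big\{\sqrt{L^5/T},\ \frac{L^3}{(p-1)T}\Big\}\Big).
\]
If the constant in the definition of $T$ is large enough, then $F(x_J)\le(1+\eps/2)\min F$.

\emph{Step 5: removing the conditioning.} Let $\delta$ be the probability that an unconditioned grid is bad, and let $F_{\rm bad}(x)=\Ex[F_S(x)\mathbf 1_{S\text{ bad}}]$. By Lemma~\ref{lem:grid}(I),
\begin{equation}\label{eq:split}
\|\cA x-b\|_p^p=(1-\delta)F(x)+F_{\rm bad}(x).
\end{equation}
Let $x^\circ$ be a true minimizer, with cost $\OPT$. Then $F(x^\circ)\le2\OPT^p$ and $F(x_J)\le(1+\eps/2)F(x^\circ)$. Hence $\|\cA(x_J-x^\circ)\|_p\le2\|x_J-x^\circ\|\le10\OPT$. By Minkowski's inequality and Lemma~\ref{lem:grid}(III),
\[
F_{\rm bad}(x_J)^{1/p}\le F_{\rm bad}(x^\circ)^{1/p}+10(2^gd\delta)^{1/p}\OPT .
\]
By Lemma~\ref{lem:grid}(II), the last term is at most $\frac\eps2\OPT$. The triangle inequality in $\ell_p^2$, applied to the two terms of \eqref{eq:split}, now gives $\|\cA x_J-b\|_p\le(1+\eps)\OPT$. The failure probabilities sum to at most $0.03+0.02+0.02+0.01<1/10$.
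\end{proof}

\end{document}
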